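\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[section]{algorithm}
\usepackage{algorithmic}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\ELP}{\ensuremath{\mathcal{EL}^{+}}}
\newcommand{\ELPP}{\ensuremath{\mathcal{EL}^{++}}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\CB}{\mathcal{C}}
\newcommand{\PB}{\mathcal{P}}
\newcommand{\GB}{\mathcal{G}}
\newcommand{\dlto}{\sqsubseteq}
\newcommand{\nm}[1]{\mathsf{#1}}
\newcommand{\opt}{\mathrm{opt}}

\title{A Dichotomy for the Union Bound in Probabilistic EL+\\ with Arbitrary Role Inclusions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
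Linear constraints on the probabilities of axioms make satisfiability in the description logic \ELPP\ NP-complete. A simple estimate is always available, however: the probability that a consequence fails is at most the sum of the failure probabilities of the premises in any one of its justifications. We determine when this union bound is accurate. Fix a query and a CBox in \ELP\ (no nominals and no bottom concept, but arbitrary role inclusions), and let the input consist of lower bounds on nonnegative combinations of probabilities of assertions. We show that there are only two cases. In the first, the union bound is always within a constant factor of the worst-case failure probability, and that probability can be approximated within a constant factor in polynomial time. In the second, the union bound is off by an unbounded factor and, assuming the Unique Games Conjecture, it is NP-hard even to tell whether the least probability of the query is $0$ or almost $1$. The second case occurs exactly when the query has arbitrarily large obstructions of one of two kinds, which we call fans and ladders. It is undecidable which case holds.

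The proof also characterises the formal languages whose labelled walks satisfy an approximate max-flow min-cut theorem.
\end{abstract}

\section{Introduction}

\citet{Fin19} extended \ELPP\ with linear constraints on the probabilities of axioms, with no assumption of independence. He proved that satisfiability is NP-complete. He solved the \emph{extension problem}, which asks for the least and greatest probabilities of a further axiom, by column generation with calls to a SAT solver, and he proposed the search for tractable fragments.

Without independence, the basic rule of inference is the union bound. If some premises entail $q$, then the failure probability of $q$ is at most the sum of theirs \citep{Hai65,AL75}. The rule looks at one justification at a time, and so it can miss information.

\begin{example}\label{ex:intro}
A patient is suspected of having dengue if any two of fever, rash and joint pain are present. Each of the three findings has been recorded for John, and each is correct with probability at least $0.9$. Every justification has two premises, so the union bound says that the suspicion fails with probability at most $0.2$. But it can fail only if two findings are wrong, and the expected number of wrong findings is at most $0.3$. The true worst case is $0.15$.
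\end{example}

Here little is lost. We ask for which ontologies the loss is bounded by a constant factor on all data, and whether a cleverer efficient method could succeed on the others. We answer both questions for every CBox in \ELP, the part of \ELPP\ without nominals and $\bot$. The CBox, the query and the data signature are fixed. The input consists of lower bounds on nonnegative combinations of probabilities of assertions. The main result, Theorem~\ref{th:main}, has two parts.
\begin{itemize}
\item The union bound is accurate up to a constant factor if and only if two combinatorial patterns, \emph{fans} and \emph{ladders}, have bounded order. In that case the worst-case failure probability has a polynomial-time constant-factor approximation.
\item In every other case, for each $\eta>0$, it is NP-hard to distinguish a least probability of $0$ from one of at least $1-\eta$. For fans this needs no further hypothesis. For ladders it assumes the Unique Games Conjecture (UGC) of \citet{Kho02}.
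\end{itemize}
So, assuming UGC and $\mathrm{P}\neq\mathrm{NP}$, whenever some polynomial-time method achieves a constant factor, the union bound already does. The result persists when a fixed finite set of concept inclusions may also carry probabilities.

For reachability the union bound is exact \citep{Zem82}. Bounds of this distribution-free kind have recently been applied to Datalog programs by \citet{SB26}. The closest classifications concern constraint satisfaction problems (CSPs) over finite domains, which capture many ontologies \citep{BCLW14}. Constant-factor algorithms for CSPs with path-like obstructions are due to \citet{KOTYZ12} and \citet{DK13}. \citet{DKM18} proved that, in the presence of equality and constants, such algorithms require a near-unanimity polymorphism unless $\mathrm{P}=\mathrm{NP}$. \citet{BSL24} classified exact minimum cuts for regular path queries, and \citet{LS22} classified ordinary query answering in $\mathcal{EL}$ by the shape of minimal trees. Our fans are in the spirit of these works.

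Role inclusions, however, define arbitrary context-free path languages, and so lead outside finite domains. This is where ladders arise. They are a form of the order property of model theory. Particular problems of this kind, such as length-bounded cuts, were known to be hard under UGC \citep{Lee17}. We show that all ladders encode directed multicut with $k$ linearly ordered terminals \citep{EJTT14,CM17}, and that the flow-cut gap of that problem is unbounded as $k$ grows. We know of no earlier proof of the latter fact. Ours uses the interlacing argument of \citet{Kal07} from Banach space theory.

Section~\ref{sec:prelim} fixes the logic, and Section~\ref{sec:obs} defines the union bound and its obstructions. Section~\ref{sec:alg} gives the algorithm and Section~\ref{sec:lower} the lower bounds. Section~\ref{sec:main} states the dichotomy and its consequences, and Section~\ref{sec:conc} concludes.

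\section{Preliminaries}\label{sec:prelim}

Concepts are built from $\top$ and concept names by $C\sqcap D$ and $\exists r.C$, with the usual semantics \citep{BBL05}. An \ELP\ \emph{CBox} is a finite set of concept inclusions (GCIs) $C\dlto D$ and role inclusions $r_1\circ\dots\circ r_k\dlto r$ with $k\geq1$. No regularity condition is imposed.

Let $\Sigma$ be a finite set of concept and role names. A $\Sigma$-\emph{assertion} has the form $A(v)$ or $r(v,v')$ with $A,r\in\Sigma$. In \ELPP\ these are the GCIs $\{v\}\dlto A$ and $\{v\}\dlto\exists r.\{v'\}$. An \emph{ABox} is a set of $\Sigma$-assertions, and we call its role assertions \emph{edges}. Whether a CBox and a finite ABox entail $C(a)$ is decidable in polynomial time \citep{BBL05}.

Following \citet{Fin19}, a model of a probabilistic knowledge base $\langle\CB,\PB\rangle$ is a distribution over finitely many models of the CBox $\CB$ that satisfies the linear constraints in the PBox $\PB$. Here $P(\alpha)$ is the total probability of the interpretations that satisfy $\alpha$. We consider \emph{positive} PBoxes, whose constraints have the form
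\[
b_1\cdot P(\alpha_1)+\dots+b_n\cdot P(\alpha_n)\geq b_0 ,
\]
with rational coefficients, $b_1,\dots,b_n\geq0$, and $\Sigma$-assertions $\alpha_i$.

The one-element interpretation $\mathcal{I}_\top$ in which all concept and role names are nonempty satisfies every \ELP\ CBox and every assertion. So a positive PBox is satisfiable iff it holds when all probabilities are $1$. \emph{All PBoxes below are assumed positive and satisfiable.}

\begin{definition}
A \emph{fragment} is a triple $\langle\CB,\Sigma,q\rangle$, where $\CB$ is an \ELP\ CBox and $q=C(a)$ for a concept $C$ and an individual $a$. Its instances are the PBoxes over $\Sigma$.
\end{definition}

Constants and polynomials may depend on the fragment.

\section{The Union Bound and Its Obstructions}\label{sec:obs}

\subsection{Failure Probabilities}

The greatest probability of $q$ is always $1$, because of $\mathcal{I}_\top$. The extension problem therefore amounts to computing the \emph{worst-case failure probability}
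\[
F(\PB)=1-\min\{P(q): P\text{ is a model of }\langle\CB,\PB\rangle\}.
\]
Let $\A$ be the set of assertions mentioned in $\PB$. A \emph{justification} is a subset $J\subseteq\A$ that entails $q$ together with $\CB$. A vector $x\in[0,1]^{\A}$ is \emph{admissible} if the values $P(\alpha)=1-x_\alpha$ satisfy the inequalities of $\PB$. Write $x(J)=\sum_{\alpha\in J}x_\alpha$. The \emph{union bound} is
\[
U(\PB)=\max\{u\leq 1:\text{ some admissible $x$ has $x(J)\geq u$ for all justifications $J$}\}.
\]
If $\PB$ consists of individual bounds $P(\alpha)\geq1-x_\alpha$, this is the least value of $x(J)$, truncated at $1$. We always have $F(\PB)\leq U(\PB)$. Indeed, the failure probabilities in any model are admissible, and where $q$ fails, some member of each justification fails.

\subsection{A View of Entailment through Trees}

A \emph{rooted} ABox has a distinguished individual, which plays the part of $a$. We say that one rooted ABox \emph{maps into} another if there is a homomorphism that preserves the root. A \emph{tree} is a rooted ABox in which each node is reached from the root by exactly one directed walk. We identify finite trees with concepts. The \emph{facts at} a node are the assertions that have it as first argument. We write $\A\oplus\A'$ for the disjoint union with the roots identified.

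A \emph{tree query} $Q$ is given by a possibly infinite set of finite trees, its \emph{generators}. A finite or infinite rooted ABox satisfies $Q$ if some generator maps into it. Thus an ABox satisfies the same tree queries as its \emph{unravelling}, the tree of all walks from its root. We call $Q$ \emph{simple} if every generator has exactly one fact at its root. If $Q$ is simple and no edge enters either root, then
\begin{equation}\label{eq:or}
\A\oplus\A'\models Q\quad\text{iff}\quad\A\models Q\ \text{ or }\ \A'\models Q .
\end{equation}

\begin{lemma}\label{lem:dec}
For every fragment there are simple tree queries $Q_1,\dots,Q_p$ such that a finite ABox entails $q$ with $\CB$ iff it satisfies all of them. Moreover, for each $i$ there is a finite tree $E_i$ that satisfies every $Q_j$ with $j\neq i$ but not $Q_i$.
\end{lemma}

\begin{proof}
Add $C\dlto A_q$ for a fresh name $A_q$, and put the CBox in the normal form of \citet{BBL05}. Their completion rules derive statements $X\dlto A$ and $X\dlto\exists r.Y$, where $X$ and $Y$ range over individuals, concept names and $\top$. They start from the assertions and from $A\dlto A$ and $X\dlto\top$:
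\[
\begin{array}{rcll}
X\dlto A_1,\ X\dlto A_2&\vdash&X\dlto B&\text{if }A_1\sqcap A_2\dlto B\in\CB,\\
X\dlto A&\vdash&X\dlto\exists r.B&\text{if }A\dlto\exists r.B\in\CB,\\
X\dlto\exists r.Y,\ Y\dlto A&\vdash&X\dlto B&\text{if }\exists r.A\dlto B\in\CB,\\
X\dlto\exists r_1.Y,\ Y\dlto\exists r_2.Z&\vdash&X\dlto\exists r.Z&\text{if }r_1\circ r_2\dlto r\in\CB,\\
X\dlto\exists r_1.Y&\vdash&X\dlto\exists r.Y&\text{if }r_1\dlto r\in\CB.
\end{array}
\]
The rules are sound and the derived statements describe a model. So $q$ is entailed iff $a\dlto A_q$ is derived.

No statement leads from a concept to an individual. Hence statements about concepts do not depend on the ABox, and a statement $v\dlto\exists r.v'$ between individuals is derived from a single walk from $v$ to $v'$. By induction, every other statement about $v$ is derived at the root of a tree that maps into the ABox rooted at $v$. For the first rule, we glue two trees. For the third and fourth, when $Y$ is an individual, we hang the tree for $Y$ at the end of the walk. Homomorphisms preserve derivations, so entailment of $q$ is a tree query $Q$.

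The \emph{type} of a tree is the set of statements $a\dlto A$ and $a\dlto\exists r.B$ derived at its root, where $B$ is not an individual. Call a set of such statements \emph{closed} if it is closed under the rule instances that mention no other individual. A \emph{branch} of a tree is one fact at the root with everything below it. If a rule is applied with $X=a$ and $Y$ an individual, then both premises are derived inside the branch containing $Y$. So the type of a tree is the least closed set that contains the types of its branches.

For each of the finitely many closed sets $\tau$ that omit $a\dlto A_q$, let $Q_\tau$ be generated by the one-branch trees whose type is not contained in $\tau$. A finite tree fails $Q_\tau$ iff the types of all its branches are contained in $\tau$. Therefore $Q$ agrees with the conjunction of the $Q_\tau$ on finite trees, and hence, by unravelling, on all ABoxes.

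Finally, discard one at a time any conjunct implied by the remaining ones. For each $Q_i$ that is left, some ABox satisfies the others and fails $Q_i$. Choose generators of the others that map into this ABox, and glue them to form $E_i$.
\end{proof}

We fix such $Q_1,\dots,Q_p$, call them the \emph{components} of the fragment, and write $Q$ for their conjunction.

\subsection{Fans and Ladders}

A node of a tree is \emph{inner} if there is a fact at it. It is a \emph{tip} if it is inner and has no inner child. The \emph{tag} of a node is the set of symbols of the facts at it. A set $S\subseteq\Sigma$ also denotes a concept, namely the conjunction of its concept names and of $\exists r.\top$ for its roles $r$. A \emph{chain} of length $n$ is an expression
\[
w[D]=S_1\sqcap\exists r_1.(S_2\sqcap\exists r_2.(\cdots(S_n\sqcap\exists r_n.D)\cdots))
\]
with $S_i\subseteq\Sigma$ and $r_i\in\Sigma$. A \emph{context} $K$ is a finite tree with a marked node other than the root, its \emph{hole}. The tree $K[T]$ is obtained by gluing the root of $T$ to the hole.

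A finite tree is \emph{minimal} for a tree query if it satisfies the query, but no longer does when any one fact is removed together with everything below it. Whenever an ABox satisfies a tree query, some minimal tree maps into it.

\begin{definition}
Let $Q'$ be a simple tree query.
\begin{itemize}
\item A \emph{fan} of order $n$ is a minimal tree for $Q'$ with $n$ tips.
\item A \emph{ladder} of order $n$ consists of a chain $w$ of length $n$, contexts $K_0,\dots,K_{n-1}$, and finite trees $D_0,\dots,D_n$, each mapping into the next, such that
\[
K_i[w[D_j]]\models Q'\quad\text{iff}\quad j>i .
\]
\end{itemize}
A fragment is \emph{tame} if the fans and ladders of its components have bounded order, and \emph{wild} otherwise.
\end{definition}

In a ladder, the query distinguishes many increasing amounts of information across a long distance.

\begin{example}\label{ex:three}
Consider the tracing of a dengue outbreak, with $q=(\exists\nm{infectedBy}.\nm{Exposed})(\nm{john})$.

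If the only axiom is $\exists\nm{infectedBy}.\nm{Exposed}\dlto\nm{Exposed}$, then minimal trees are paths. The effect of $D$ in $K[w[D]]$ depends only on whether $\nm{Exposed}$ is derived at its root. So this fragment is tame.

If instead the axiom is $\exists\nm{infectedBy}.\nm{Exposed}\sqcap\exists\nm{livesIn}.\nm{Endemic}\dlto\nm{Exposed}$, and all these symbols are in $\Sigma$, then each use of the axiom contributes a tip. The fans are unbounded.

For a ladder, write $b$ for $\nm{infectedBy}$ and $c$ for $\nm{hasInfected}$. Define a role $g$, for cases of the same generation, by $b\circ c\dlto g$ and $b\circ g\circ c\dlto g$. Take $\Sigma=\{b,c,\nm{Confirmed}\}$ and $q=(\exists g.\nm{Confirmed})(\nm{john})$. The minimal trees are the paths $b^nc^n$ ending in $\nm{Confirmed}$, and they have one tip each. Let $K_i$ be the path $b^{n+i+1}$ with its hole at the end, let $w$ be the path $c^n$, and let $D_j$ consist of the paths $c^0,\dots,c^j$, each ending in $\nm{Confirmed}$. This is a ladder of order $n$.
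\end{example}

\section{Justification Generation Algorithm for Tame Fragments}\label{sec:alg}

Fix a tame fragment. Choose $t,m\geq1$ such that the minimal trees of its components have at most $t$ tips and no component has a ladder of order $m$.

Suppose we are given an ABox $\A$ with $N\geq1$ assertions, a rational vector $x\in[0,1]^\A$ and a rational $u\in(0,1]$. We shall either find a justification with $x(J)<u$, or show that a sparse random deletion destroys all justifications. Put
\[
R=mt,\qquad\Theta=(R+2)N,\qquad M=pt\Theta+(|\Sigma|+2)N,\qquad \ell(\alpha)=\lfloor Mx_\alpha/u\rfloor .
\]
Note that $M/N$ is a constant. We call $\ell(\alpha)$ the \emph{length} of $\alpha$.

\subsection{The Budget ABox}

A tag $S$ is \emph{available} at an individual $v$ if each symbol of $S$ occurs in a fact at $v$. In that case choose a shortest such fact for each symbol, and let $\ell(v,S)$ be the sum of their lengths.

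The \emph{budget ABox} $\B$ has an individual $(v,S,\theta)$ for each individual $v$ of $\A$ (including $a$), each $S$ available at $v$ and each $\theta\in\{0,\dots,\Theta\}$. It has one further individual $*$. The facts at $(v,S,\theta)$ are:
\begin{itemize}
\item each concept name in $S$, and an $r$-edge to $*$ for each role $r\in S$;
\item a \emph{proper} $r$-edge to $(v',S',\theta')$ whenever $r\in S$, $r(v,v')\in\A$ and
\begin{equation}\label{eq:budget}
\theta'+\ell(r(v,v'))+\ell(v',S')\leq\theta .
\end{equation}
\end{itemize}
The root is $(a,S_0,\Theta)$, where $S_0$ consists of the symbols of the facts at $a$ of length at most $N$. The size of $\B$ is polynomial in $N$.

Let $\B(v,S,\theta)$ be the unravelling of $\B$ from $(v,S,\theta)$. It maps into $\B(v,S',\theta')$ whenever $S\subseteq S'$ and $\theta\leq\theta'$.

\begin{lemma}\label{lem:light}
If $\B\models Q$, then a justification $J$ with $x(J)<u$ exists and can be found in polynomial time.
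\end{lemma}

\begin{proof}
Using entailment tests, remove proper edges one at a time for as long as $Q$ can be kept true. For each component, map a minimal tree into what is left. We may send all non-inner nodes to $*$. Every remaining proper edge is then the image of an edge between inner nodes, since otherwise it could be removed. So the remaining proper edges are covered by at most $pt$ walks from the root, one for each tip.

Let $J$ contain the assertions underlying these edges, together with the facts chosen for the tags of their targets and of the root. Each of the minimal trees maps into $J$: inner nodes go to the first coordinates of their images, and edges to non-inner nodes go to the chosen facts. Thus $J$ is a justification. Summing \eqref{eq:budget} along each walk gives $\ell(J)\leq pt\Theta+|\Sigma|N$. Hence $x(J)\leq(u/M)(\ell(J)+N)<u$.
\end{proof}

\subsection{Rounding}

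The next proof cuts at a random distance, as in the usual rounding of fractional cuts. The query may distinguish infinitely many trees, but the absence of large ladders ensures that only boundedly many distances matter at each individual.

\begin{lemma}\label{lem:round}
There is a constant $c\geq1$ with the following property. If $\B\not\models Q$, then there is a random subset $\A'\subseteq\A$ that never satisfies $Q$ and omits each $\alpha$ with probability at most $c\,x_\alpha/u$.
\end{lemma}

\begin{proof}
Fix a component $Q'$ that fails in $\B$.

\emph{Jumps.} For an individual $v$, an available tag $S$ and a chain $w$ of length $m$, let
\[
\mathrm{Acc}_{v,S,w}(\theta)=\{K: K[w[\B(v,S,\theta)]]\models Q'\}.
\]
This set of contexts grows with $\theta$. Suppose it differs from $\mathrm{Acc}_{v,S,w}(\theta-1)$ at $m$ values $\theta_1<\dots<\theta_m$. Put $D_0=\B(v,S,\theta_1-1)$ and $D_j=\B(v,S,\theta_j)$, and let $K_i$ be a context that enters the set at $\theta_{i+1}$. Cutting all the $D_j$ at one sufficiently large depth gives a ladder of order $m$, which is impossible.

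Call $\theta$ a \emph{jump} of $v$ if $\mathrm{Acc}_{v,S,w}(\theta)\neq\mathrm{Acc}_{v,S,w}(\theta-1)$ for some $S$ and $w$. There are boundedly many tags and chains of length $m$. So each individual has at most a constant number $c_0$ of jumps.

\emph{The deletion.} Choose $\beta$ uniformly from $\{N,\dots,2N-1\}$, and put $\beta_\rho=\beta+\rho N$ for $0\leq\rho\leq R$. Let $\sigma=|\Sigma|+1$. Delete $\alpha$ if $\sigma\ell(\alpha)>N$, or if an individual occurring in $\alpha$ has a jump in one of the intervals $(\beta_\rho-\sigma\ell(\alpha),\beta_\rho]$. This happens with probability at most
\[
\bigl(1+2c_0(R+1)\bigr)\,\sigma\ell(\alpha)/N\ \leq\ c\,x_\alpha/u
\]
for a suitable constant $c$. Let $\A'$ consist of the surviving assertions.

\emph{Correctness.} Suppose that $h$ maps a minimal tree $T$ of $Q'$ into $\A'$. Call an inner node \emph{plain} if its depth exceeds $m$ and each of its $m$ nearest proper ancestors has exactly one inner child. At most $t-1$ nodes have several inner children. Hence a downward path contains at most $R=mt$ non-plain inner nodes other than the root. For an inner node $y$, let $\rho(y)\leq R$ be the largest number of non-plain inner nodes strictly below $y$ on one downward path. Let $S_y$ be the tag of $y$.

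We visit the inner nodes, children before parents, and replace the subtree at $y$ by
\[
T_y=\B(h(y),S_y,\beta_{\rho(y)}).
\]
We claim that the whole tree continues to satisfy $Q'$. Consider the visit to $y$. Let $y'$ be an inner child, whose subtree is by now $T_{y'}$. Let $\alpha$ be the image of the edge from $y$ to $y'$, and put
\[
e=\ell(\alpha)+\ell(h(y'),S_{y'}).
\]
Each symbol of $S_{y'}$ occurs in a surviving fact at $h(y')$. So $e\leq\sigma\ell(\alpha')$ for some surviving assertion $\alpha'$ in which $h(y')$ occurs. Consequently $e\leq N$, and $h(y')$ has no jump in $(\beta_{\rho(y')}-e,\beta_{\rho(y')}]$. There are two cases.
\begin{itemize}
\item If $y'$ is not plain, then $\rho(y)>\rho(y')$, so $\beta_{\rho(y')}+e\leq\beta_{\rho(y)}$.
\item If $y'$ is plain, its ancestors have not yet been replaced. The subtree at its $m$-th ancestor, which is not the root, is therefore homomorphically equivalent to $w[T_{y'}]$ for a chain $w$ of length $m$. Some finite part $K$ of the rest of the tree has $K[w[T_{y'}]]\models Q'$. Since there is no jump, we can lower the budget of $T_{y'}$ to $\beta_{\rho(y')}-e$ and keep $Q'$ true. The new budget plus $e$ is at most $\beta_{\rho(y)}$.
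\end{itemize}
Inequality \eqref{eq:budget} now holds for every inner child of $y$, and the non-inner children can be sent to $*$. So the subtree at $y$ maps into $T_y$, and the replacement preserves $Q'$.

At the end, $Q'$ holds in $T_y$ for the root $y$. Surviving assertions have length at most $N$, so $S_y\subseteq S_0$. Also $\beta_{\rho(y)}\leq\Theta$. Hence $T_y$ maps into $\B$, contrary to $\B\not\models Q'$.
\end{proof}

\begin{lemma}\label{lem:mix}
If $x$ is admissible for $\PB$ and $\B\not\models Q$, then $F(\PB)\geq u/c$.
\end{lemma}

\begin{proof}
With probability $u/c$, draw $\A'$ as in Lemma~\ref{lem:round} and take a fixed model of $\CB$ and $\A'$ in which $q$ fails. Otherwise take $\mathcal{I}_\top$. Each $\alpha$ fails with probability at most $x_\alpha$. As $\PB$ is positive, it is satisfied.
\end{proof}

\subsection{The Algorithm}

Let $\Pi_u$ be the polytope of admissible $x$ with $x(J)\geq u$ for all justifications $J$. Algorithm~\ref{alg:jg} generates its inequalities on demand. The number $U(\PB)$ is the optimum of a linear program in $N+1$ variables, each of whose constraints has polynomial size. So it is either $0$ or at least $2^{-s}$, where $s$ is a fixed polynomial in the size of $\PB$.

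\begin{algorithm}
\caption{Approximate extension via justification generation}\label{alg:jg}
\textbf{Input:} A PBox $\PB$ of a fixed tame fragment.

\textbf{Output:} A number between $F(\PB)$ and $2c\,F(\PB)$.
\begin{algorithmic}[1]
\FOR{$u=1,\frac12,\frac14,\dots,2^{-s}$}
\FOR{each point $x$ queried or output by the ellipsoid method searching for a point of $\Pi_u$}
\IF{$x$ is not admissible}
\STATE answer with a violated constraint of $\PB$ or of $[0,1]^\A$;
\ELSIF{the budget ABox for $x$ and $u$ satisfies $Q$}
\STATE answer with the violated inequality $x(J)\geq u$ given by Lemma~\ref{lem:light};
\ELSE
\RETURN $\min(1,2u)$;
\ENDIF
\ENDFOR
\ENDFOR
\RETURN $0$;
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{th:tame}
In a tame fragment, $U(\PB)\leq c\,F(\PB)$ for every satisfiable positive PBox $\PB$. Algorithm~\ref{alg:jg} is correct and runs in polynomial time.
\end{theorem}

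\begin{proof}
Suppose $u=U(\PB)>0$, and take a rational $x\in\Pi_u$. By Lemma~\ref{lem:light} the budget ABox fails $Q$. Lemma~\ref{lem:mix} then gives $F(\PB)\geq u/c$.

Given a separation oracle, the ellipsoid method finds a point of a rational polytope, or proves it empty, in time polynomial in the dimension and the size of one inequality \citep{GLS88}. Every answer that we give is a correct separation, and a point of $\Pi_u$ would cause a return. So a round that ends without returning proves $U(\PB)<u$. A round that returns proves $F(\PB)\geq u/c$. If the first return occurs at $u$, then
\[
F(\PB)\leq U(\PB)\leq\min(1,2u)\leq2c\,F(\PB).
\]
If no round returns, then $F(\PB)=U(\PB)=0$.
\end{proof}

\section{Lower Bounds for Wild Fragments}\label{sec:lower}

\subsection{From Cuts to PBoxes}

A \emph{cut instance} for a component $Q_i$ is a finite rooted ABox with no edge into its root. Each assertion is either \emph{certain} or has a positive rational weight $\omega_\alpha$, and the certain assertions alone fail $Q_i$. Let $\opt$ be the least weight of a set of weighted assertions whose removal makes $Q_i$ false. A \emph{fractional cut} is a rational vector $x$ with entries in $[0,1]$ that vanishes on certain assertions and has $x(J)\geq1$ for every subset $J$ satisfying $Q_i$. Its weight is $\sum\omega_\alpha x_\alpha$.

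\begin{lemma}\label{lem:pbox}
Consider a cut instance for a component of the fragment.
\begin{enumerate}
\item If it has a fractional cut of weight $W$, then some PBox of individual lower bounds has $U=1$ and $F\cdot\opt\leq W$.
\item Given a rational $\delta>0$, one can build in polynomial time a PBox with $F=1$ if $\opt\leq\delta$, and $F\leq\delta/\opt$ otherwise.
\end{enumerate}
\end{lemma}

\begin{proof}
Glue the tree $E_i$ of Lemma~\ref{lem:dec} to the root, with all its assertions certain. By \eqref{eq:or}, a subset containing $E_i$ entails $q$ iff its original part satisfies $Q_i$. Require $P(\alpha)\geq1$ for every certain $\alpha$. Every interpretation of positive probability in which $q$ fails then violates weight at least $\opt$. Hence, in every model,
\[
(1-P(q))\cdot\opt\leq\sum\omega_\alpha(1-P(\alpha)).
\]
For the first claim, add the bounds $P(\alpha)\geq1-x_\alpha$. For the second, add the single positive constraint $\sum\omega_\alpha P(\alpha)\geq\sum\omega_\alpha-\delta$. If $\opt\leq\delta$, then one interpretation that falsifies $q$ satisfies this PBox by itself.
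\end{proof}

\subsection{Fans Encode Vertex Covers}

\begin{lemma}\label{lem:fan}
Suppose that a component has fans of unbounded order, and fix $n\geq2$. From an $n$-uniform hypergraph one can build in polynomial time a cut instance with one weighted assertion, of weight $1$, per vertex. Removing a set of these makes the component false iff the set is a vertex cover.
\end{lemma}

\begin{proof}
Take a minimal tree $T$ with $n$ tips that have the same tag $S$. By minimality, each of these tips has exactly one fact for each symbol of $S$. Fix one such symbol. For each vertex $v$, create a copy of the tree $S$ with root $v$, and give weight $1$ to its fact with that symbol. For each hyperedge, create a copy of $T$ in which the $n$ tips are replaced by the $n$ vertices of the hyperedge. Identify the roots of these copies of $T$, and make all other assertions certain.

After a removal, the unravelling consists of one copy of $T$ per hyperedge, glued at the root. A copy has lost a fact iff its hyperedge contains a removed vertex. By \eqref{eq:or} and minimality, the component holds iff some copy is intact.
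\end{proof}

\subsection{Ladders Encode Linear Cuts}

An instance of \emph{linear $k$-cut} is a digraph $G$ with positive rational arc weights and terminals $z_1,\dots,z_k$. A \emph{labelling} is a map $h$ from the vertices to $\{1,\dots,k\}$ with $h(z_j)=j$. It violates an arc $(v,v')$ if $h(v)<h(v')$. Let $\opt(G)$ be the least weight violated by a labelling, and let $\omega(G)$ be the total weight. A \emph{fractional cut} of $G$ gives the arcs lengths in $[0,1]$ so that every path from $z_i$ to $z_j$ with $j>i$ has length at least $1$. We may assume that there are no loops or parallel arcs.

\begin{lemma}\label{lem:ladder}
Fix a ladder of order $n>k$ for a component. From an instance $G$ of linear $k$-cut one can build in polynomial time a cut instance with
\[
n\cdot\opt(G)-k\,\omega(G)\ \leq\ \opt\ \leq\ n\cdot\opt(G).
\]
A fractional cut of $G$ of weight $W$ yields a fractional cut of this instance of weight $nW$.
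\end{lemma}

\begin{proof}
Let the chain of the ladder have tags $S_\lambda$ and roles $r_\lambda$. Create individuals $(v,\lambda)$ for the vertices $v$ and $0\leq\lambda\leq n$. For $\lambda<n$, glue the tree $S_{\lambda+1}$ to $(v,\lambda)$ and add an $r_{\lambda+1}$-edge to $(v,\lambda+1)$. For $1\leq j\leq k$, identify $(z_j,0)$ with the hole of $K_j$ and $(z_j,n)$ with the root of $D_j$. Identify the roots of $K_1,\dots,K_k$. All these assertions are certain. Finally, for each arc $(v,v')$ and each $\lambda<n$, add an $r_{\lambda+1}$-edge from $(v,\lambda)$ to $(v',\lambda+1)$, with the weight of the arc.

We claim that a subset containing the certain assertions satisfies the component iff it has a path from some $(z_i,0)$ to some $(z_j,n)$ with $j>i$. If there is such a path, then $K_i[w[D_j]]$ maps into the subset. If there is none, then the unravelling of the layered part from $(z_i,0)$ maps into $w[D_i]$, layer by layer, because $D_j$ maps into $D_i$ for $j\leq i$. The whole unravelling then maps into the $\oplus$-sum of the trees $K_i[w[D_i]]$, which fails the component by \eqref{eq:or}.

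By the claim, copying a fractional cut to every layer gives a fractional cut. Likewise, removing all copies of the arcs violated by a labelling makes the component false. This gives the upper bound.

For the lower bound, take an optimal removal. Let $h_\lambda(v)$ be the largest $j$ such that $(z_j,n)$ is still reachable from $(v,\lambda)$, or $1$ if there is none. By the claim, every $h_\lambda$ is a labelling. The certain edges give $h_\lambda(v)\geq h_{\lambda+1}(v)$, so the label of each vertex changes fewer than $k$ times. If $h_\lambda$ violates $(v,v')$, then either its copy in layer $\lambda$ was removed or $h_\lambda(v')\neq h_{\lambda+1}(v')$. Summing over $\lambda<n$ gives $n\cdot\opt(G)\leq\opt+k\,\omega(G)$.
\end{proof}

It remains to show that linear cuts are far from their fractional versions. Two $d$-element sets of positive integers \emph{interlace} if their elements satisfy $a_1<b_1<a_2<\dots<a_d<b_d$. A \emph{selector} is a map $h$ from $d$-element sets to integers with $\min A\leq h(A)\leq\max A$. Selectors also occur in the interior point problem of differential privacy \citep{BNSV15}. The use of iterated weak limits below is that of \citet{Kal07}.

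\begin{lemma}\label{lem:inter}
For every $d\geq1$ there are $k$ and a rational probability distribution on the interlacing pairs of $d$-element subsets of $\{1,\dots,k\}$ such that every selector has $h(A)\neq h(B)$ with probability at least $1/2$.
\end{lemma}

\begin{proof}
Suppose not. By the minimax theorem, for every $k\geq2d$ there is a random selector on $\{1,\dots,k\}$ with
\begin{equation}\label{eq:agree}
\Pr[h(A)=h(B)]\geq1/2\quad\text{for all interlacing }A,B .
\end{equation}
Extend these selectors to all other $d$-element sets of positive integers by $h(A)=\min A$. The space $\Omega$ of all selectors is a countable product of finite sets, so a subsequence of the distributions converges weakly. The limit satisfies \eqref{eq:agree} for all interlacing pairs.

Let $\varphi(A)$ be the indicator function of $\{(h,j):h(A)=j\}$ in the Hilbert space $L^2(\Omega\times\mathbb{N})$, with counting measure on $\mathbb{N}$. It is a unit vector, and
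\[
\langle\varphi(A),\varphi(B)\rangle=\Pr[h(A)=h(B)].
\]
Fix a nonprincipal ultrafilter on $\mathbb{N}$. For $i=d,\dots,1$, define $\varphi(a_1,\dots,a_{i-1})$ as the weak limit of $\varphi(a_1,\dots,a_i)$ as $a_i$ runs along the ultrafilter. These limits exist because the unit ball is weakly compact. The process ends with a single vector $\varphi_0$.

In $\langle\varphi(A),\varphi(B)\rangle$, take the limits in the order $b_d,a_d,b_{d-1},\dots,b_1,a_1$. Each limit affects only one side of the inner product, so the result is $\|\varphi_0\|^2$. Only interlacing pairs contribute to this iterated limit, so $\|\varphi_0\|^2\geq1/2$.

Now take them in the order $b_d,\dots,b_1,a_d,\dots,a_1$. The result is again $\|\varphi_0\|^2$. This time only pairs with $\max A<\min B$ contribute, and for them $h(A)<h(B)$. So $\|\varphi_0\|^2=0$, a contradiction.
\end{proof}

For hardness we need a known theorem. Consider the problem of minimising the weight of violated constraints from a finite set $\Gamma$ of relations on a finite domain. Its \emph{basic LP} chooses a distribution for each variable, and for each constraint a joint distribution with those marginals. It minimises the weighted sum of the probabilities of violation. \citet{EVW13} proved the following; see also \citet[Theorem~1 and the remark after it]{DKM18}.
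\begin{quote}
Suppose that $\Gamma$ contains equality, and that some instance has optimum greater than $\gamma>1$ times its basic LP value. Assuming UGC, there is a constant $\delta>0$ such that it is NP-hard to distinguish instances of total weight $1$ with optimum at most $\delta$ from those with optimum at least $\gamma\delta$.
\end{quote}

\begin{lemma}\label{lem:gap}
\begin{enumerate}
\item For every $d\geq1$ there are $k$ and an instance $G$ of linear $k$-cut with $\opt(G)\geq1/2$ and a fractional cut of weight $2/d$.
\item Assume UGC. For every $\gamma>1$ there are $k$ and $\delta>0$ such that, for instances of linear $k$-cut with $\omega(G)\leq2$, it is NP-hard to distinguish $\opt(G)\leq\delta$ from $\opt(G)\geq\gamma\delta$.
\end{enumerate}
\end{lemma}

\begin{proof}
Take $k$ and the distribution from Lemma~\ref{lem:inter}. The vertices of $G$ are the terminals and the $d$-element subsets of $\{1,\dots,k\}$. For each set $A$, add arcs $(z_{\max A},A)$ and $(A,z_{\min A})$, of weight $1$ and length $0$. For each interlacing pair of positive probability, add arcs in both directions, with that probability as weight and with length $1/d$.

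A labelling either violates an arc at a terminal or is a selector. So $\opt(G)\geq1/2$. To check the lengths, fix $i$. Give $A$ the potential $|\{j\in A:j>i\}|/d$, and give $z_j$ the potential $1$ if $j>i$ and $0$ otherwise. Along each arc the potential increases by at most the length. So the lengths form a fractional cut, and its weight is $2/d$.

For the second claim, let $\Gamma$ consist of the relations $v\geq v'$, $v=v'$, $v\geq j$ and $v\leq j$ on $\{1,\dots,k\}$. Represent them respectively by the arc $(v,v')$, two opposite arcs, the arc $(v,z_j)$ and the arc $(z_j,v)$. This turns an instance over $\Gamma$ into an instance of linear $k$-cut with the same optimum and at most twice the total weight.

The digraph $G$ above arises in this way. In its basic LP, give each variable $A$ the uniform distribution on the set $A$. The unary constraints hold surely. For an interlacing pair, matching $b_i$ with $a_i$ satisfies $B\geq A$ surely. Matching $a_{i+1}$ with $b_i$ cyclically violates $A\geq B$ with probability $1/d$. The LP value is therefore at most $1/d$, and the quoted theorem applies once $d>2\gamma$.
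\end{proof}

\begin{theorem}\label{th:wild}
Fix a wild fragment and $0<\eta<1$. Some PBox of individual lower bounds has $U=1$ and $F\leq\eta$. Distinguishing positive PBoxes with $F=1$ from those with $F\leq\eta$ is NP-hard if the fans are unbounded, and NP-hard assuming UGC if the ladders are unbounded.
\end{theorem}

\begin{proof}
Suppose a component has unbounded fans. The complete $n$-uniform hypergraph on $2n$ vertices needs $n+1$ vertices in a cover, and giving each vertex $1/n$ is a fractional cover of weight $2$. Also, for every $n\geq4$, given an $n$-uniform hypergraph and a number $\delta$, it is NP-hard to distinguish a minimum cover of size at most $\delta$ from one of size at least $(n-2)\delta$ \citep{DGKR05}. Take $n$ large and apply Lemmas~\ref{lem:fan} and~\ref{lem:pbox}.

Suppose a component has unbounded ladders. Take $G$ from Lemma~\ref{lem:gap}(1) with $d\geq8/\eta$, and a ladder of order $n>k$ with $n\geq4k\,\omega(G)$. Lemma~\ref{lem:ladder} gives $\opt\geq n/4$ and a fractional cut of weight $2n/d$. Now apply Lemma~\ref{lem:pbox}(1).

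For hardness, take $k$ and $\delta$ from Lemma~\ref{lem:gap}(2) with $\gamma\geq1+1/\eta$. Fix one ladder of order $n>k$ with $n\geq2k/\delta$. It does not depend on the input, so the reduction of Lemma~\ref{lem:ladder} is polynomial however large the ladder is. It gives $\opt\leq n\delta$ in one case and $\opt\geq(\gamma-1)n\delta$ in the other. Apply Lemma~\ref{lem:pbox}(2) with threshold $n\delta$.
\end{proof}

\section{The Dichotomy and Its Consequences}\label{sec:main}

Theorems~\ref{th:tame} and~\ref{th:wild} together give the main result.

\begin{theorem}\label{th:main}
Fix an \ELP\ CBox, a finite signature $\Sigma$ and a query $q=C(a)$, and consider satisfiable positive PBoxes over $\Sigma$-assertions. Exactly one of the following holds.
\begin{enumerate}
\item The fragment is tame. Then $F\leq U\leq c\,F$ for a constant $c$, and $F$ can be approximated within a constant factor in polynomial time.
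\item The fragment is wild. Then no constant $c$ has $U\leq c\,F$ on all PBoxes. Assuming UGC, for every $0<\eta<1$ it is NP-hard to distinguish $\min P(q)=0$ from $\min P(q)\geq1-\eta$.
\end{enumerate}
\end{theorem}

In particular, tameness does not depend on the choice of components. Suppose that all role inclusions have the form $r_1\dlto r$. Then the effect of $D$ in $K[w[D]]$ depends only on the concept names derived at its root. So ladders have bounded order, and for these CBoxes UGC is not needed.

Probabilities on GCIs from a fixed stock can be added.

\begin{corollary}
Fix also a finite nonempty set $\GB$ of \ELP\ GCIs, and allow its members in positive PBoxes and hence in justifications. Theorem~\ref{th:main} still holds, where tame now means that $\langle\CB\cup\GB',\Sigma,q\rangle$ is tame for every $\GB'\subseteq\GB$.
\end{corollary}

\begin{proof}
If some $\GB'$ gives a wild fragment, require probability $1$ for its members and use Theorem~\ref{th:wild}.

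Otherwise, given $x$ and $u$, let $\GB'$ consist of the mentioned GCIs $\alpha$ with $x_\alpha<u/(2|\GB|)$. Apply Lemmas~\ref{lem:light} and~\ref{lem:round} to $\CB\cup\GB'$ with $u/2$ in place of $u$. The first gives a justification $J\cup\GB'$ with $x(J\cup\GB')<u$. The second gives a random set $\A'\cup\GB'$ that does not entail $q$. It omits each other mentioned GCI with probability $1\leq2|\GB|x_\alpha/u$. The proofs of Lemma~\ref{lem:mix} and Theorem~\ref{th:tame} now apply with a larger constant.
\end{proof}

The combinatorial arguments of Sections~\ref{sec:alg} and~\ref{sec:lower} use only the components, and the CBox serves only to test $Q$ efficiently. They therefore apply to any simple tree query.

Let $L$ be any set of nonempty words over a finite alphabet. Consider a finite digraph with weighted edges labelled by letters, a source and a set of targets. An \emph{$L$-cut} is a set of edges that meets every walk from the source to a target whose label is in $L$. A fractional $L$-cut gives the edges nonnegative values so that the distinct edges of each such walk sum to at least $1$. By LP duality, its least weight is the value of a maximum fractional packing of these walks.

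\begin{corollary}\label{cor:lang}
The minimum $L$-cut is within a constant factor of the minimum fractional $L$-cut on all digraphs iff there is a bound on the numbers $n$ with the following property: there are words $u_0,\dots,u_{n-1}$, $v_0,\dots,v_{n-1}$ and a word $w$ of length $n$ such that
\[
u_iwv_i\in L\ \text{ for all }i,\qquad u_iwv_j\notin L\ \text{ for all }j<i .
\]
\end{corollary}

\begin{proof}
Mark the targets by a concept name $\nm{End}$. Let $Q'$ be generated by the paths labelled in $L$ that end in $\nm{End}$. It is simple, and its minimal trees have one tip.

Given a ladder, an accepting path of $K_i[w[D_{i+1}]]$ must cross the chain and end in $D_{i+1}$. Its parts before and after the chain give $u_i$ and $v_i$. For $j<i$ the word $v_j$ leads to $\nm{End}$ in $D_i$, so $u_iwv_j\notin L$. Conversely, given the words, move the first letter of $w$ to the end of each $u_i$. Let $K_i$ be the path $u_i$, and let $D_j$ consist of the paths $v_0,\dots,v_{j-1}$, each ending in $\nm{End}$. This gives a ladder of order $n-1$.

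Suppose ladders are bounded. Take an optimal fractional cut $x$, with value $0$ on the $\nm{End}$ assertions, and put $u=1$. By Lemma~\ref{lem:light} the budget ABox fails $Q'$. Lemma~\ref{lem:round} then gives a cut whose expected weight is at most $c$ times that of $x$. If ladders are unbounded, use Lemmas~\ref{lem:ladder} and~\ref{lem:gap}(1), and give the certain edges prohibitively large weights.
\end{proof}

\begin{example}
Let $L$ be the set of words given a nonzero value by a weighted automaton over a field. The matrix of values of the words $u_iwv_j$ is triangular with nonzero diagonal. Its rank $n$ is therefore at most the number of states, and the gap is bounded. This covers all regular languages. It also covers the non-regular language of words with different numbers of $b$'s and $c$'s. By Example~\ref{ex:three}, the gap for $\{b^nc^n:n\geq1\}$ is unbounded.
\end{example}

The last consequence follows the method of \citet{Gre68}.

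\begin{corollary}
It is undecidable whether a given fragment is tame, even if its CBox contains only role inclusions.
\end{corollary}

\begin{proof}
It is undecidable whether a context-free language $L_0\subseteq\Delta^+$ equals $\Delta^+$. With fresh letters $\#,b,c$, put
\[
L=L_0\,\#\,\{b,c\}^+\ \cup\ \Delta^+\#\,\{b^nc^n:n\geq1\}.
\]
Take a grammar for $L$ with start symbol $g$ and no empty productions. Turn each production $r\to r_1\cdots r_k$ into the role inclusion $r_1\circ\dots\circ r_k\dlto r$. Let $\Sigma$ consist of the terminals and $\nm{End}$, and let $q=(\exists g.\nm{End})(a)$. Entailment of $q$ is then the query $Q'$ of Corollary~\ref{cor:lang}.

If $L_0=\Delta^+$, then $L$ is regular and the fragment is tame. Otherwise choose a word $u\in\Delta^+\setminus L_0$. Prefixing $u\#$ to the contexts of Example~\ref{ex:three}, with $\nm{End}$ for $\nm{Confirmed}$, gives ladders of every order.
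\end{proof}

\section{Conclusions and Further Work}\label{sec:conc}

For \ELP\ CBoxes and positive PBoxes, fans and ladders are the only reasons why the union bound can lose more than a constant factor. When both are bounded, generating justifications gives a constant-factor approximation of the failure probability in polynomial time. When either is unbounded, no polynomial-time method does, assuming UGC and $\mathrm{P}\neq\mathrm{NP}$.

Several questions remain. Our classification does not cover nominals or $\bot$ in the CBox, nor upper bounds on probabilities. The hardness proofs use one linear constraint involving many assertions, and we do not know whether individual bounds always suffice. Lemma~\ref{lem:inter} is proved by compactness and gives no rate of growth for the gap of linear $k$-cut. It would also be useful to have syntactic conditions on role inclusions that guarantee tameness beyond the regular case.

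\end{document}
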